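# Reinforcement Learning with $K$ Objectives Costs a Factor $\sqrt K$: A Tight Black-Box Reduction on a Single Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many reinforcement learning (RL) tasks are judged by a nonlinear function of several cumulative rewards, such as their minimum, or by one reward under constraints on the others. It is natural to ask whether an ordinary RL algorithm can solve such a task as a black box, without resets and without losing its regret rate. We show that it can, for every quasi-concave objective of $K$ rewards and every class of Markov decision processes with bounded bias span. Our reduction runs the given algorithm $O(K\log^2T)$ times, each time on a fixed linear reward. It turns a regret bound $R(T)$ into $\widetilde O(K\,R(T/K)+\sqrt{KHT})$, where $T$ is the horizon and $H$ is the bias span. It needs no smoothness, mixing or Slater condition, and the state space is arbitrary. Square-root regret therefore grows by a factor $\widetilde O(\sqrt K)$. We prove that this factor is necessary in general, already for max-min fairness.

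## 1. Introduction

Regret minimization for one scalar reward is well understood in tabular Markov decision processes (MDPs) and in many models with function approximation. Applications often involve a vector of outcomes instead, as in the following two examples.

**Fair scheduling:** A server shares its time among $K$ users, and reconfiguration takes time. The operator wants to maximize the throughput of the worst-served user. This objective is not smooth, and frequent switching wastes capacity.

**Constrained control:** A controller maximizes reward under several budgets on average cost. Some budgets may be exactly tight, so that no strictly feasible policy exists.

Such problems are usually solved one model at a time, by redesigning a scalar algorithm. Even then the rate is often lost. For nonsmooth concave objectives in communicating MDPs, Cheung (2019) obtains regret of order $T^{2/3}$. For constrained average-reward linear MDPs, Yu, Baek and Lee (2026) ask for a $\sqrt T$ algorithm whose running time does not depend on the number of states.

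We settle the general question behind these cases: *in an arbitrary class of environments, how much harder are $K$ objectives than one?* For square-root regret, the answer is a factor $\sqrt K$ up to logarithms, and a black-box reduction attains it.

### 1.1 Main technical challenges

The usual approach scalarizes the outcomes with a dual vector and updates that vector by online convex optimization. It meets two obstacles.

1. Each dual update restarts the learner. With $J$ updates, the dual error is about $T/\sqrt J$ and the restarts cost $\sqrt{JT}$, which gives $T^{3/4}$. A learner with constant regret would still give $T^{2/3}$.
2. Cutting-plane methods need few updates, but they assign weights to their iterates in hindsight. On a single trajectory, time already spent on a scalarization cannot be reweighted.

### 1.2 Our contributions

First, we show that a constant-factor guarantee is enough. For each dual vector, we compare the reward lost so far with the amount that can still be recovered later. If the loss rate is within a factor of three of the affordable rate during a third of the remaining time, the optimum stays within reach. Repeating this gives an additive guarantee.

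Second, we obtain the constant-factor guarantee with $O(K\log T)$ runs of the learner. We use continuous exponential weights with a kink at the current dual vector. The kink acts as a cut and limits the number of runs. The slope on its other side limits the reward lost.

These two ideas give Theorem 1. Theorem 2 is a parameter-free version for Lipschitz concave objectives. Theorem 3 is the matching lower bound.

### 1.3 Related works

**Global concave objectives.** Agrawal and Devanur (2014) study bandits with a concave function of the average outcome. Cheung (2019) extends the problem to communicating MDPs and obtains $\sqrt T$ regret for smooth objectives and $T^{2/3}$ otherwise. Those bounds hold at all times, whereas ours need a known horizon.

**Average-reward constrained MDPs.** For weakly communicating tabular MDPs, Chen, Jain and Luo (2022) give an efficient $T^{2/3}$ algorithm and an inefficient $\sqrt T$ algorithm. Yu,Bae and Lee (2026) obtain an efficient tabular $\sqrt T$ algorithm by augmenting the state. These algorithms are specific to their models, and the span parameters in this literature need not equal our $H$.

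**Reductions and techniques.** Hazan et al. (2019), Miryoosefi et al. (2019) and Zahavy et al. (2021) reduce convex RL to scalar problems. They need polynomially many calls in the inverse accuracy, or a learner for changing rewards. Miryoosefi and Jin (2022) need a reward-free learner. Gladin et al. (2023) use cutting planes to compute a constrained policy.

We borrow cuts through an approximate center of gravity from Bertsimas and Vempala (2004), and the volume argument for exponential weights from Hazan, Agarwal and Kale (2007). Re-solving over the remaining horizon is standard in revenue management (Jasin 2014). Our first target rule is related to response-based approachability (Bernstein and Shimkin 2015). Our second is the auxiliary-variable update of Agrawal and Devanur (2014) and Balseiro, Lu and Mirrokni (2021), which Chen, Lyu, Wang and Zhou (2022) combine with a bounded dual set under learning.

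### 1.4 Notations

We write $a_+=\max\{a,0\}$, $a_-=\max\{-a,0\}$ and $\|q\|_\Sigma=\sqrt{q^\top\Sigma q}$. The notation $O(\cdot)$ hides universal constants, and $\widetilde O(\cdot)$ also hides logarithms. Throughout, $T\ge3$ and
$$m=\lceil K\ln T\rceil,\qquad M=33000\,m,\qquad n=\lceil T/m\rceil .$$
We have not optimized the constants.

### 1.5 Organization

Section 2 states the model and Section 3 the algorithm. Sections 4 and 5 develop its two components. Section 6 contains the upper bounds, Section 7 the lower bounds, and Section 8 concludes. Proofs are in the E-Companion.

## 2. Model Description and Assumptions

An agent follows one trajectory of length $T$ in an unknown MDP with a measurable state space and finitely many actions. In state $s_t$ it takes an action $a_t$, and then observes an outcome $v_t\in\mathcal V$ and the next state. The set $\mathcal V\subset\mathbb R^K$ is known, compact and convex. Let $y_t=v_1+\dots+v_t$.

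Scalarizations belong to a known compact convex set $\Lambda\subset\mathbb R^K$ with nonempty interior and $0\in\Lambda$. We normalize so that $|\langle\lambda,v\rangle|\le1$ on $\Lambda\times\mathcal V$. Errors are measured by
$$|x|_\Lambda=\max_{\lambda\in\Lambda}\langle\lambda,x\rangle ,$$
which is nonnegative and sublinear. Every norm has this form.

### 2.1 Objective: Assumptions and Examples

**Assumption 1.** The known objective $g:\mathcal V\to\mathbb R\cup\{-\infty\}$ has closed and convex superlevel sets.

We call $g$ *Lipschitz* if it is finite and $g(z)-g(x)\le|z-x|_\Lambda$ for all $x,z\in\mathcal V$. In the examples, $\mathcal V=[0,1]^K$ and $\Lambda=\{\lambda\ge0:\|\lambda\|_1\le1\}$, so that $|x|_\Lambda=\max_i(x_i)_+$.

**Example 1: Max-min fairness.** The objective $g(x)=\min_ix_i$ is concave and Lipschitz.

**Example 2: Constraints.** Let $g(x)=x_1$ if $x_i\ge c_i$ for all $i\ge2$, and $g(x)=-\infty$ otherwise.

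**Example 3: Nash welfare.** The objective $g(x)=(\prod_ix_i)^{1/K}$ satisfies Assumption 1, although it is not Lipschitz for $K\ge2$.

### 2.2 Model Assumptions and Performance Measure

**Assumption 2.** There is $H\ge1$ such that, for every $\lambda\in\Lambda$, some number $\rho(\lambda)$ and some measurable $h_\lambda$ with values in $[0,H]$ satisfy
$$\rho(\lambda)+h_\lambda(s)=\max_a\mathbb E[\langle\lambda,v\rangle+h_\lambda(s')\mid s,a]\quad\text{for all }s .$$

This is the usual Bellman optimality equation. It holds in every finite weakly communicating MDP, and with $H\le2D$ if the diameter is $D\ge1$. It also covers bandits and concatenated episodes of fixed length.

**Assumption 3.** We are given a *scalar learner*. For any $\lambda\in\Lambda$, any $\delta\in(0,1)$ and any initial state, a run of $n$ steps satisfies $\sum_{t\le n}\langle\lambda,v_t\rangle\ge n\rho(\lambda)-R(n,\delta)$ with probability at least $1-\delta$, where $R(n,\delta)\ge0$.

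Our benchmark is the compact convex set $X=\{x\in\mathcal V:\langle\lambda,x\rangle\le\rho(\lambda)\ \forall\lambda\in\Lambda\}$.

**Proposition 1.** *Under any policy, every limit point of $\mathbb E[y_t]/t$ lies in $X$. Moreover, $\rho(\lambda)=\max_{x\in X}\langle\lambda,x\rangle$ for all $\lambda\in\Lambda$.*

Let $g^*=\max_Xg$, which we assume is finite, and let $\mathcal Z=\{z\in\mathcal V:g(z)\ge g^*\}$. We measure performance by
$$\mathcal L(T)=\min_{z\in\mathcal Z}|Tz-y_T|_\Lambda\le2T .$$
For Lipschitz $g$, the regret $Tg^*-Tg(y_T/T)$ is at most $\mathcal L(T)$. In Example 2, $\mathcal L(T)$ bounds both the regret and the violation of every constraint.

## 3. Primal-dual Type Algorithm with a Black-box Learner

The algorithm works in *phases*. A phase consists of *calls*, each of which runs the scalar learner on one scalarization. Let
$$\psi(u)=\min\{u,3u\}.$$

**Algorithm 1.** The input is a tolerance $\tau\ge0$. Set $\theta=120(\tau+2)$, $\beta=2200\,m\theta$ and $\epsilon=0$.

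While at least three steps remain, start a phase. Let $y$ be the total outcome so far and $r$ the number of remaining steps, and set $\Psi\equiv0$. Make calls $k=1,2,\dots$ until the phase has used $\lfloor r/3\rfloor$ steps:

1. *Dual vector.* Let $p_k$ be the density on $\Lambda$ proportional to $\exp(\Psi/(800\theta))$. Compute estimates $\lambda_k\in\Lambda$ and $\widehat\Sigma_k$ of its mean and covariance.
2. *Target.* Start the learner on $\lambda_k$ with horizon $n$. After step $j$ of the call, let $\Delta(j)$ be the total outcome of the call. Let $w(j)$ be the $w$-part of a solution of
$$\max_{z,w\in\mathcal V}\ g(z)\quad\text{s.t.}\quad|Tz-y-rw|_\Lambda\le\epsilon,\qquad\langle\lambda_k,\,jw-\Delta(j)\rangle\le\tau.\tag{1}$$
3. *Stopping.* If $\|jw(j)-\Delta(j)\|_{\widehat\Sigma_k}\ge\theta$, *interrupt* the call. Choose $w_k$ on the segment $[w(j-1),w(j)]$ with $\theta\le\|jw_k-\Delta(j)\|_{\widehat\Sigma_k}\le2\theta$. Otherwise, if $j=n$ or the phase is over, end the call with $w_k=w(j)$.
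4. *Update.* Let $n_k$ and $\Delta_k$ be the length and total outcome of the call. Put $q_k=n_kw_k-\Delta_k$ and add $\psi(\langle\lambda-\lambda_k,q_k\rangle)$ to $\Psi(\lambda)$.

After each phase, increase $\epsilon$ by $\beta$. Act arbitrarily once fewer than three steps remain, or if some instruction cannot be carried out.

In (1), $w$ is an average outcome for the remaining time, and $z$ is the final average it would approximately produce. The second constraint keeps $w$ consistent with what the learner has achieved. The vector $q_k$ is the deficit of the call relative to this optimistic target.

## 4. Shortfall and Excess of the Calls

We need the learner to be nearly optimal whenever it is interrupted. We also need that no behavior substantially exceeds the optimal gain in any direction. Define the *excess*
$$\mathcal E=\max_{\lambda\in\Lambda}\ \max_{U}\ \sum_{t\in U}\big(\langle\lambda,v_t\rangle-\rho(\lambda)\big),$$
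where $U\subseteq\{1,\dots,T\}$ ranges over unions of at most $M$ intervals. For $\delta\in(0,1)$, put $\delta'=\delta/(4T)$, $L=\ln(8T^2/\delta)$ and
$$\tau_0=16\sqrt{HnL}+11HL,\qquad\tau=R(n,\delta')+\tau_0.\tag{2}$$

**Lemma 1.** *(a) With probability at least $1-\delta/2$, every step $j$ of every call satisfies $\langle\lambda_k,\Delta(j)\rangle\ge j\rho(\lambda_k)-\tau$.*

*(b) Under any policy, $\mathcal E\le M\tau_0$ with probability at least $1-\delta/4$.*

## 5. The Dual Update and its Guarantee

Let $\mu_k$ and $\Sigma_k$ be the mean and covariance of $p_k$. We call the estimates *valid* if, for all $q\in\mathbb R^K$,
$$|\langle\lambda_k-\mu_k,q\rangle|\le\tfrac1{20}\|q\|_{\Sigma_k},\qquad\tfrac12\|q\|_{\Sigma_k}\le\|q\|_{\widehat\Sigma_k}\le2\|q\|_{\Sigma_k}.$$

Since $\psi$ is concave, $p_k$ is log-concave. Given a membership oracle and inner and outer balls for $\Lambda$, log-concave sampling produces valid estimates with probability $1-\delta'$ in polynomial time (Lovász and Vempala 2006, 2007). The only other computation is (1), which has $2K$ variables and reduces to a linear program in Examples 1 and 2. We treat it as solved exactly. Neither computation involves the state space.

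**Lemma 2.** *Suppose that $\theta\ge8$, the estimates are valid, and the targets $w(j)$ are arbitrary points of $\mathcal V$. Then the choice in Line 3 exists. If $I$ calls of a phase are interrupted, then at the end of the phase*
$$\Psi(\lambda)\le800\,m\theta+12-I\theta/20\qquad\text{for all }\lambda\in\Lambda.\tag{3}$$

## 6. Main Results

**Theorem 1.** *Under Assumptions 1–3, run Algorithm 1 with the tolerance (2). With probability at least $1-\delta$, it makes $O(K\ln^2T)$ calls and*
$$\mathcal L(T)\le O(\ln T)\cdot\Big(m\,R\big(\lceil T/m\rceil,\delta'\big)+\sqrt{mHTL}\Big).$$

**Remark 1.** A scalar regret $\widetilde O(c\sqrt T)$ becomes $\widetilde O((c+\sqrt H)\sqrt{KT})$. More generally, every exponent $\alpha\in[1/2,1)$ of $T$ is preserved, and the learner's bound is multiplied by $\widetilde O(K^{1-\alpha})$.

Substituting known scalar learners, run on the reward $(1+\langle\lambda,v\rangle)/2$, gives the following bounds for every objective satisfying Assumption 1. In the last two rows the outcome is a known function of the state and action. In the last row, each scalarized reward is assumed to satisfy the linearity and normalization conditions of Hong and Tewari (2025).

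| Class of MDPs | Known scalar bound $R(n,\delta)$ | Resulting bound on $\mathcal L(T)$ |
|---|---|---|
| $S$ states, $A$ actions, diameter $D$ | $34DS\sqrt{An\ln(n/\delta)}$ for $n>1$ (Jaksch et al. 2010) | $\widetilde O(DS\sqrt{KAT})$ |
| Weakly communicating | $\widetilde O(\sqrt{HSAn})$ for $n\ge\mathrm{poly}(H,S,A)$ (Boone and Zhang 2024) | $\widetilde O(\sqrt{KHSAT})$ for $T\ge m\,\mathrm{poly}(H,S,A)$ |
| Linear, dimension $d$ | $\widetilde O(H\sqrt{d^3n})$ (Hong and Tewari 2025) | $\widetilde O(H\sqrt{Kd^3T})$ |

The running time of the last learner does not depend on the number of states. Under Assumption 2, that row therefore answers the question of Yu, Baek and Lee (2026), for any number of constraints.

For Lipschitz concave objectives, neither $R$ nor $H$ has to be known.

**Algorithm 2.** Change Algorithm 1 in three ways.

- In a phase, let $F(w)=\frac Tr\,g\big(\frac{y+rw}T\big)$. Throughout call $k$, use the fixed target $w_k\in\arg\max_{w\in\mathcal V}\{F(w)-\langle\lambda_k,w\rangle\}$. Remove the cap $n$ on the length of a call.
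- End a phase early once it has $M$ interruptions. Such a phase is *exhausted*. A phase that uses all its $\lfloor r/3\rfloor$ steps is *complete*.
- Start with $\theta=8$. Double $\theta$ after an exhausted phase, and replace it by $\max\{8,\theta/2\}$ after a complete one.

**Theorem 2.** *Let $g$ be concave and Lipschitz, and let Assumption 2 hold. The learner may behave arbitrarily and may share data between calls. On every sample path with valid estimates, Algorithm 2 makes $O(K\ln^2T)$ calls and*
$$Tg^*-Tg(y_T/T)\le15\sum_{\text{calls }k}\big(n_k\rho(\lambda_k)-\langle\lambda_k,\Delta_k\rangle\big)_++150\,\mathcal E\ln T+O(K\ln^2T).$$

The reduction thus adds no $\sqrt T$ term of its own. For example, in a deterministic MDP we have $\mathcal E\le MH$, so the last two terms are $O(HK\ln^2T)$.

## 7. Lower Bounds

The factor $\sqrt K$ is necessary even for algorithms that are not reductions.

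**Theorem 3.** *Let $K,N\ge2$ and $T\ge K^3N$. Let $\mathcal V=[0,1]^K$ and let $\Lambda$ be the unit $\ell_1$ ball. There is a class of one-state MDPs that has a scalar learner with $R(n,\delta)=O(\sqrt{Nn\ln(2n/\delta)})$ for every $n$. On this class, every algorithm has worst-case expected regret at least $\sqrt{KNT}/100$ for $g(x)=\min_ix_i$.*

The next result shows that neither quasi-concavity nor control of the excess can be dropped. In both parts, $\mathcal V$ and $\Lambda$ are the Euclidean unit ball.

**Proposition 2.** *(a) Let $K=2$ and $g(x)=\|x\|_2$. For every $N\ge8$ and all large $T$, some class has scalar regret $O(\sqrt{n\ln(2n/\delta)})$, while its minimax expected regret for $g$ is at least $\sqrt{NT}/32$.*

*(b) Let $K=3$. There is an adaptive source of outcomes for which every prefix of every call satisfies $\langle\lambda_k,\Delta(j)\rangle\ge-1$, while every algorithm that acts only through calls ends with $\|y_T\|_2\ge T^{2/3}/2$.*

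In (b), the learner has regret at most one against $X=\{0\}$. Hence a reduction that relies only on the learner's guarantee cannot beat $T^{2/3}$.

## 8. Conclusion

Under bounded bias span, any scalar RL algorithm can optimize a quasi-concave function of $K$ rewards on one trajectory. For square-root regret, the worst-case price is $\sqrt K$ up to logarithms. Particular classes may allow a smaller price, and we do not claim that the dependence on $K$ in the table is optimal for them. Guarantees for an unknown horizon are not addressed here.

## References

- Agrawal, S., N. Devanur. 2014. Bandits with concave rewards and convex knapsacks. *EC*.
- Auer, P., N. Cesa-Bianchi, Y. Freund, R. Schapire. 2002. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Balseiro, S., H. Lu, V. Mirrokni. 2021. Regularized online allocation problems: Fairness and beyond. *ICML*.
- Bernstein, A., N. Shimkin. 2015. Response-based approachability with applications to generalized no-regret problems. *JMLR*.
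- Bertsimas, D., S. Vempala. 2004. Solving convex programs by random walks. *JACM*.
- Boone, V., Z. Zhang. 2024. Achieving tractable minimax optimal regret in average reward MDPs. *NeurIPS*.
- Chen, L., R. Jain, H. Luo. 2022. Learning infinite-horizon average-reward Markov decision processes with constraints. *ICML*.
- Chen, X., J. Lyu, Y. Wang, Y. Zhou. 2022. Network revenue management with demand learning and fair resource-consumption balancing. arXiv:2207.11159.
- Cheung, W. C. 2019. Exploration-exploitation trade-off in reinforcement learning on online Markov decision processes with global concave rewards. arXiv:1905.06466.
- Gladin, E., et al. 2023. Algorithm for constrained Markov decision process with linear convergence. *AISTATS*.
- Hazan, E., A. Agarwal, S. Kale. 2007. Logarithmic regret algorithms for online convex optimization. *Machine Learning*.
- Hazan, E., S. Kakade, K. Singh, A. Van Soest. 2019. Provably efficient maximum entropy exploration. *ICML*.
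- Hong, K., A. Tewari. 2025. A computationally efficient algorithm for infinite-horizon average-reward linear MDPs. *ICML*.
- Jaksch, T., R. Ortner, P. Auer. 2010. Near-optimal regret bounds for reinforcement learning. *JMLR*.
- Jasin, S. 2014. Reoptimization and self-adjusting price control for network revenue management. *Operations Research*.
- Lovász, L., S. Vempala. 2006. Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization. *FOCS*.
- Lovász, L., S. Vempala. 2007. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*.
- Miryoosefi, S., K. Brantley, H. Daumé III, M. Dudík, R. Schapire. 2019. Reinforcement learning with convex constraints. *NeurIPS*.
- Miryoosefi, S., C. Jin. 2022. A simple reward-free approach to constrained reinforcement learning. *ICML*.
- Yu, K., S. Bae, D. Lee. 2026. Learning infinite-horizon average-reward CMDPs via state augmentation. arXiv:2609.39093.
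- Yu, K., B. Baek, D. Lee. 2026. Learning weakly communicating average-reward CMDPs: Strong duality and improved regret. arXiv:2605.11586.
- Zahavy, T., B. O'Donoghue, G. Desjardins, S. Singh. 2021. Reward is enough for convex MDPs. *NeurIPS*.

---

# E-Companion

## EC.1 Some useful technical lemmas

The function $\psi$ is increasing, positively homogeneous and 3-Lipschitz. It satisfies $\psi(u)=2u-|u|=u-2u_-$. Consequently,
$$u\ge a-c\ \text{ and }\ c\ge0\quad\Longrightarrow\quad\psi(u)\ge a-2a_--3c.\tag{4}$$

**Lemma EC.1** (Lovász and Vempala 2007, Lemmas 5.5 and 5.17). *Let $Y$ be a real log-concave random variable with standard deviation $\kappa>0$. Its density is at most $1/\kappa$, and $\mathbb P(|Y|>t\sqrt{\mathbb EY^2})\le e^{1-t}$ for all $t\ge0$.*

**Lemma EC.2.** *If also $\kappa\le1/200$ and $|\mathbb EY|\le\kappa/20$, then $\mathbb Ee^{\psi(Y)}\le e^{-\kappa/10}$.*

*Proof.* The density bound gives $\mathbb E|Y|\ge\int_0^{\kappa/2}(1-2t/\kappa)\,dt=\kappa/4$. Hence $\mathbb E\psi(Y)\le\kappa/10-\kappa/4=-0.15\kappa$.

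Let $\nu^2=\mathbb EY^2\le(1+1/400)\kappa^2$. Integrating the tail bound gives
$$\mathbb EY^4\le24e\,\nu^4,\qquad\mathbb Ee^{2|Y|}\le1+\frac{2e\nu}{1-2\nu}\le1.03 .$$
By Cauchy–Schwarz, $\mathbb E[Y^2e^{|Y|}]\le8.3\nu^2$. Since $e^x\le1+x+\frac12x^2e^{x_+}$,
$$\mathbb Ee^{\psi(Y)}\le1-0.15\kappa+\tfrac12(9+8.3)\nu^2\le1-0.15\kappa+9\kappa^2\le1-\kappa/10.\qquad\square$$

**Lemma EC.3.** *Fix $\lambda\in\Lambda$ and a deterministic set $U$ of at most $N$ times that is a union of at most $J$ intervals. Under any policy and for any $\iota>0$,*
$$\mathbb P\Big(\sum_{t\in U}(\langle\lambda,v_t\rangle-\rho(\lambda))>7\sqrt{HN\iota}+2H\iota\Big)\le2^Je^{-\iota}.$$

*Proof.* Put $d_t=\langle\lambda,v_t\rangle-\rho(\lambda)\in[-2,2]$ and $h_t=h_\lambda(s_t)$. For $0<\xi\le1/(2H)$ we have $e^{\xi d_t}\le1+\xi d_t+4\xi^2$. Therefore
$$e^{\xi d_t}(1+\xi h_{t+1})\le1+\xi(d_t+h_{t+1})+10H\xi^2 .$$
By Assumption 2, the conditional expectation of the right side given the past is at most $(1+\xi h_t)e^{10H\xi^2}$.

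Iterate this inequality over each interval and use $1\le1+\xi h_t\le2$. This gives $\mathbb E\exp(\xi\sum_Ud_t)\le2^Je^{10H\xi^2N}$. Now apply Markov's inequality with $\xi=\min\{1/(2H),\sqrt{\iota/(10HN)}\}$. $\square$

## EC.2 Proofs Omitted in Sections 2, 4 and 5

**Proof of Proposition 1.** Summing the Bellman equation gives $\langle\lambda,\mathbb Ey_t\rangle\le t\rho(\lambda)+H$ for every policy and every $\lambda$. This proves the first claim. The policy that is greedy for $h_\lambda$ has $\langle\lambda,\mathbb Ey_t\rangle\ge t\rho(\lambda)-H$. By compactness, its averages $\mathbb Ey_t/t$ have a limit point. This point lies in $X$ and attains $\rho(\lambda)$. $\square$

**Proof of Lemma 1.** (a) Condition on the history before a call, and imagine that the call runs for all $n$ steps. This does not change the law of the part that is executed. With probability at least $1-\delta'$, its total reward is at least $n\rho(\lambda_k)-R(n,\delta')$.

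Apply Lemma EC.3 with $\iota=L$ to each suffix of the call. With probability at least $1-2ne^{-L}\ge1-\delta'$, the reward after step $j$ is at most $(n-j)\rho(\lambda_k)+\tau_0$ for all $j$. Subtract the two bounds, and take a union bound over at most $T$ calls.

(b) Choose a maximal set of points $\lambda'\in\Lambda$ whose translates $\lambda'+\Lambda/T$ are disjoint. The translates lie in $(1+1/T)\Lambda$, so there are at most $(T+1)^K$ points. By maximality, every $\lambda\in\Lambda$ has such a point with $\lambda-\lambda'\in(\Lambda-\Lambda)/T$. Replacing $\lambda$ by $\lambda'$ changes each of $\langle\lambda,v_t\rangle$ and $\rho(\lambda)$ by at most $2/T$.

There are at most $(T+1)^{2M}$ sets $U$. Apply Lemma EC.3 with $\iota=5ML$ to every pair $(\lambda',U)$. The total failure probability is at most $e^{4ML-5ML}\le\delta/4$. Outside this event, since $T\le Mn$,
$$\mathcal E\le7\sqrt{5HTML}+10HML+4\le M\tau_0.\qquad\square$$

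**Proof of Lemma 2.** For $w,v\in\mathcal V$ we have $|\langle\lambda,w-v\rangle|\le2$ on $\Lambda$. Hence $\|w-v\|_{\Sigma_k}\le2$ and $\|w-v\|_{\widehat\Sigma_k}\le4$. In particular, no call is interrupted at $j=1$. If a call is interrupted at $j\ge2$, then
$$\|jw(j-1)-\Delta(j)\|_{\widehat\Sigma_k}<\theta+4\le2\theta,\qquad\|jw(j)-\Delta(j)\|_{\widehat\Sigma_k}\ge\theta .$$
By continuity, the segment contains a suitable $w_k$. Thus $\|q_k\|_{\Sigma_k}\le4\theta$ for every call, and $\|q_k\|_{\Sigma_k}\ge\theta/2$ for every interrupted call.

Let $b=800\theta$, and let $Z$ be the average of $e^{\Psi/b}$ over $\Lambda$. Initially $Z=1$. Call $k$ multiplies $Z$ by $\mathbb Ee^{\psi(Y)}$, where $Y=\langle\lambda-\lambda_k,q_k\rangle/b$ and $\lambda\sim p_k$.

If $q_k=0$, this factor is one. Otherwise $Y$ is log-concave with standard deviation $\kappa=\|q_k\|_{\Sigma_k}/b\le1/200$, and validity gives $|\mathbb EY|\le\kappa/20$. By Lemma EC.2, $Z$ never increases, and at the end of the phase
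$$b\ln Z\le-I\theta/20 .$$

Now fix $\lambda\in\Lambda$. The set $(1-1/T)\lambda+\Lambda/T$ lies in $\Lambda$ and has relative volume $T^{-K}$. Each of its points $\lambda'$ satisfies $|\langle\lambda'-\lambda,q_k\rangle|\le4n_k/T$, so $\Psi(\lambda')\ge\Psi(\lambda)-12$. Hence $b\ln Z\ge\Psi(\lambda)-12-bK\ln T$. Combining the two bounds proves (3). $\square$

## EC.3 Proof of Theorem 1

Assume that both events of Lemma 1 hold and that all estimates are valid. This has probability at least $1-\delta$. For a phase with parameters $(y,r,\epsilon)$, define the compact convex set
$$\mathcal W=\{w\in\mathcal V:\ |Tz-y-rw|_\Lambda\le\epsilon\text{ for some }z\in\mathcal Z\}.$$
We prove by induction that $X\cap\mathcal W\ne\emptyset$ before each phase and after the last one. Initially, a maximizer of $g$ over $X$ lies in both sets.

Fix a phase for which the claim holds. Define its *slack* and its *gaps* by
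$$\sigma(\lambda)=\rho(\lambda)-\min_{w\in\mathcal W}\langle\lambda,w\rangle\ge0,\qquad\gamma_k(\lambda)=n_k\rho(\lambda)-\langle\lambda,\Delta_k\rangle .$$

### Step I: The Targets Lie in $\mathcal W$

Take $x\in X\cap\mathcal W$ with its witness $z\in\mathcal Z$. By Lemma 1(a),
$$\langle\lambda_k,jx-\Delta(j)\rangle\le j\rho(\lambda_k)-\langle\lambda_k,\Delta(j)\rangle\le\tau .$$
So $(z,x)$ is feasible in (1). The maximum in (1) is attained by Assumption 1 and is at least $g^*$. Hence $w(j)\in\mathcal W$, and $w_k\in\mathcal W$ by convexity.

One further step changes $\langle\lambda_k,jw-\Delta(j)\rangle$ by at most 2. Both endpoints of the segment in Line 3 therefore satisfy the second constraint of (1) up to an additive 2. It follows that
$$\langle\lambda_k,q_k\rangle\le\tau+2=\theta/120.\tag{5}$$

### Step II: Bounding the Number of Calls

Let the phase have $J$ calls. At most $T/n\le m$ of them reach length $n$, and at most one is ended by the end of the phase. So $I\ge J-2m$. By (5), $\Psi(0)\ge-J\theta/40$. Applying (3) at $\lambda=0$ gives
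$$-\frac J{40}\le800m+\frac{12}\theta-\frac{J-2m}{20},$$
and hence $J\le M$.

### Step III: Bounding the Gaps by the Slack

Since $w_k\in\mathcal W$, we have $\langle\lambda,w_k\rangle\ge\rho(\lambda)-\sigma(\lambda)$. Together with (5),
$$\langle\lambda-\lambda_k,q_k\rangle\ge\gamma_k(\lambda)-n_k\sigma(\lambda)-\theta/120 .$$
Apply (4) and sum over the calls. The calls with negative gap occupy at most $M$ intervals, so $\sum_k\gamma_k(\lambda)_-\le\mathcal E\le M\theta/120$. Also $3\sum_kn_k\le r$. Therefore
$$\Psi(\lambda)\ge\sum_k\gamma_k(\lambda)-\frac{M\theta}{60}-r\sigma(\lambda)-\frac{M\theta}{40}.$$
By (3), for every $\lambda\in\Lambda$,
$$\sum_k\gamma_k(\lambda)-r\sigma(\lambda)\le(800+550+825)\,m\theta+12\le\beta.\tag{6}$$

### Step IV: The Optimum Stays Within Reach

Let $\Delta=\sum_k\Delta_k$ and $r'=r-\sum_kn_k$. By Proposition 1, the left side of (6) equals
$$\min_{w\in\mathcal W,\ x\in X}\langle\lambda,\ rw-\Delta-r'x\rangle .$$
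The sets $\Lambda$ and $\mathcal W\times X$ are compact and convex. By the minimax theorem, some $w\in\mathcal W$ and $x\in X$ satisfy $|rw-\Delta-r'x|_\Lambda\le\beta$. If $z\in\mathcal Z$ is a witness for $w$, then
$$|Tz-(y+\Delta)-r'x|_\Lambda\le\epsilon+\beta .$$
This is the induction claim for the next phase.

### Step V: Summing over the Phases

Each phase multiplies $r-2$ by at most $2/3$, so there are at most $4\ln T$ phases. By Step II, there are $O(K\ln^2T)$ calls. At most two steps follow the last phase, and they add at most 4 to the error. Hence
$$\mathcal L(T)\le4\beta\ln T+4=O(m\tau\ln T).$$
Since $mn\le T+m$, we have $m\tau_0=O(\sqrt{mHTL}+mHL)$. If $mHL\le T$, the first of these terms dominates. Otherwise the theorem follows from $\mathcal L(T)\le2T$. $\square$

## EC.4 Proof of Theorem 2

Fix a phase. Its function $F$ is concave and Lipschitz. Put $F^\sharp(\lambda)=\max_{w\in\mathcal V}\{F(w)-\langle\lambda,w\rangle\}$. By the minimax theorem, for $x\in\mathcal V$,
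$$\min_{\lambda\in\Lambda}\{F^\sharp(\lambda)+\langle\lambda,x\rangle\}=\max_{w\in\mathcal V}\{F(w)-|w-x|_\Lambda\}=F(x).\tag{7}$$
Define $\sigma(\lambda)=F^\sharp(\lambda)+\rho(\lambda)-\max_XF$. By (7) and the minimax theorem, $\min_\Lambda\sigma=0$.

**One phase.** Let $\gamma_k$ be as in EC.3, and let $B=\mathcal E+\sum_k\gamma_k(\lambda_k)_+$, where the sum is over the calls of the phase. The choice of $w_k$ gives $\langle\lambda-\lambda_k,w_k\rangle\ge F^\sharp(\lambda_k)-F^\sharp(\lambda)$. Hence
$$\langle\lambda-\lambda_k,q_k\rangle\ge\gamma_k(\lambda)-\gamma_k(\lambda_k)+n_k\big(\sigma(\lambda_k)-\sigma(\lambda)\big)\ge\gamma_k(\lambda)-\gamma_k(\lambda_k)_+-n_k\sigma(\lambda).$$
The phase has at most $M$ calls and at most $r/3$ steps. Use (3) and (4), together with $a-2a_-=a_+-3a_-$. For all $\lambda\in\Lambda$, this gives
$$\sum_k\gamma_k(\lambda)_+-r\sigma(\lambda)+I\theta/20\le3B+800\,m\theta+12.\tag{8}$$

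Let $V=r\max_XF$ be the best value still attainable before the phase, and let $V'$ be the same quantity after it. With $\Delta$ and $r'$ as in Step IV, (7) and the minimax theorem give
$$V'=r\max_{x\in X}F\Big(\frac{\Delta+r'x}r\Big)=V+\min_{\lambda\in\Lambda}\Big\{r\sigma(\lambda)-\sum_k\gamma_k(\lambda)\Big\}\ge V-3B-800\,m\theta-12.\tag{9}$$
If the phase is exhausted, then $I=M$. Evaluating (8) at a zero of $\sigma$ gives $850\,m\theta\le3B+12$, and so
$$800\,m\theta\le3B.\tag{10}$$

**All phases.** There are at most $4\ln T$ complete phases. An interruption requires $\theta\le4T$, so $8\le\theta\le8T$ at all times. Hence exhausted phases outnumber complete ones by at most $\log_2T$. The total number of phases is $P\le10\ln T$, which bounds the number of calls.

Index the phases by $\ell$. We have $\theta_{\ell+1}\le\theta_\ell/2+8+2\theta_\ell\mathbf 1\{\ell\text{ is exhausted}\}$. Summing gives
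$$\sum_\ell\theta_\ell\le16P+4\sum_{\ell\text{ exhausted}}\theta_\ell .$$
By (9) and (10), the total decrease of $V$ is at most $15\sum_\ell B_\ell+O(mP)$. Initially $V=Tg^*$. After the last phase at most two steps remain, so $V\le Tg(y_T/T)+4$. The theorem follows. $\square$

## EC.5 Proofs Omitted in Section 7

**Proof of Theorem 3.** Let $n_0=\lfloor T/K\rfloor$ and $\alpha=\frac18\sqrt{N/n_0}\le1/(8K)$. The actions are pairs $(i,a)$, with a group $i\le K$ and an arm $a\le N$. Each group has one unknown good arm $a_i$. Action $(i,a)$ has outcome $\frac12\mathbf e_i+\frac12Y\mathbf 1$, where $Y$ is Bernoulli with mean $\frac12+\alpha\mathbf 1\{a=a_i\}$.

For a scalarization $\lambda$, all groups have the same mean rewards up to a permutation and the known shift $\lambda_i/2$. A group with the largest $\lambda_i$ therefore contains an optimal action. Running UCB in that group gives the stated scalar bound.

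Now draw the good arms independently and uniformly. Let $T_i$ be the number of plays in group $i$, and let $G_i$ count the good plays among its first $n_0$ plays. Put $Q=T/K-\min_iT_i\ge0$. Group $i$ has at least $n_0-Q-G_i$ bad plays. Since $g^*=\frac1{2K}+\frac14+\frac\alpha2$ and $\alpha K\le1$, the expected regret satisfies
$$\mathbb E\Big[\frac Q2+\frac\alpha2\,\#\{\text{bad plays}\}\Big]\ge\frac\alpha2\sum_i(n_0-\mathbb EG_i).$$

We bound $\mathbb EG_i$ by the method of Auer et al. (2002). Fix the other groups, and stop the history at play $n_0$ of group $i$, or at time $T$ if that comes first. Let $N_a$ count the plays of $(i,a)$ until then. Let $\mathbb E_0$ refer to the model in which group $i$ has no good arm.

The KL divergence from this model to the model with $a_i=a$ is at most $4\alpha^2\mathbb E_0N_a$, and $\sum_aN_a\le n_0$. By Pinsker's and Jensen's inequalities,
$$\mathbb EG_i\le\frac{n_0}N+n_0\alpha\sqrt{2n_0/N}\le\frac34n_0 .$$
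The expected regret is therefore at least $\alpha Kn_0/8=K\sqrt{Nn_0}/64\ge\sqrt{KNT}/100$. $\square$

**Proof of Proposition 2.** (a) Let $u_1,\dots,u_N$ be equally spaced on the unit circle, and let $\alpha=\frac18\sqrt{N/T}$. Arm $a$ has outcome $Yu_a$. Here $Y$ is Bernoulli with mean $\frac12+\alpha$ for one unknown arm and mean $\frac12$ for the others.

Take $T$ so large that $(1+2\alpha)\cos(2\pi/N)\le\cos(\pi/N)$. For every $\lambda\ne0$, one of the two arms nearest to it in angle is then optimal. So two-armed UCB is a scalar learner.

On the other hand, $g^*=\frac12+\alpha$ and $\|y_T\|_2\le\sum_tY_t$. The expected regret for $g$ is thus at least $\alpha$ times the expected number of bad plays. By the computation above, this is at least $\alpha T/4=\sqrt{NT}/32$.

(b) In call $k$, the source first outputs $\mathbf e_3$. It then repeats a unit vector $u$ orthogonal to both $\lambda_k$ and $\mathbf e_3$. The sign of $u$ is chosen so that its inner product with the current total is nonnegative. Every prefix satisfies $\langle\lambda_k,\Delta(j)\rangle=\langle\lambda_k,\mathbf e_3\rangle\ge-1$.

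After $J$ calls,
$$\|y_T\|_2^2\ge J^2+\sum_k(n_k-1)^2\ge J^2+\frac{(T-J)^2}J .$$
If $J\ge T^{2/3}/2$, the first term is at least $T^{4/3}/4$. Otherwise $T-J\ge T/2$, and the second term is at least $T^{4/3}/2$. $\square$
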